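\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\br}{\mathbb{R}}

\begin{document}

\title{Iteration Complexity of Alternating Linearization Methods\\ via a Midpoint Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Gaussian graphical models can be estimated by minimizing a sum of two convex functions. For such sums, Scheinberg, Ma and Goldfarb showed that an alternating linearization method with a skipping step reaches accuracy $\epsilon$ within $O(1/\epsilon)$ iterations. We give a simpler proof of their theorem, with the same constant and the same gain for every step that is not skipped. Each move of the method is a gradient step on an affine minorant of the objective, and the acceptance test compares the new objective value with this minorant at the midpoint of the move. The bound then follows by factoring a difference of two squares. No three-point lemma, strong convexity, weighted potential or conjugate function is needed.
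\end{abstract}

\section{Introduction}\label{sec:intro}
The graph of a Gaussian Markov random field is given by the nonzero entries of its inverse covariance matrix. From a sample covariance matrix $\hat\Sigma$ and a weight $\rho>0$, sparse inverse covariance selection (SICS) estimates that inverse by solving
\begin{equation}\label{prob:sics}
\min_{X\in S^n_{++}}\ -\log\det X+\langle\hat\Sigma,X\rangle+\rho\|X\|_1,
\end{equation}
where $S^n_{++}$ is the positive definite cone and $\|X\|_1=\sum_{i,j}|X_{ij}|$. Scheinberg, Ma and Goldfarb \cite{SMG} treated \eqref{prob:sics} by an alternating linearization method (ALM). Their main theorem, which also appears in \cite{GMS}, bounds the error of the last iterate for any sum of a smooth convex function and a convex function.

The proof in \cite{SMG,GMS} extends the three-point lemma of Beck and Teboulle \cite{BT} and applies it to two interlaced sequences of iterates. Other arguments are known for related methods. Mairal \cite{Mairal} derived the three-point inequality from the quadratic growth of a strongly convex surrogate. His proof adapts to ALM, and this adaptation is the simplest earlier route to the theorem that we know. Bansal and Gupta \cite{BG} and Taylor and Bach \cite{TB} organized such analyses around potential functions whose weights grow with the iteration count. Gutman and Pe\~na \cite{GP} analyzed the proximal gradient method by an induction on the convex conjugate of the objective. Berg Thomsen et al.\ \cite{Simple} recently simplified several first-order proofs by a computer search over certificates.

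Affine minorants also have a long history. They are the basic tool of bundle methods (see Correa and Lemar\'echal \cite{CL}), and the ones used below come from the alternating linearization method of Kiwiel et al.\ \cite{KRR}; see also Lin et al.\ \cite{LPR}. In the language of $\epsilon$-subgradients they underlie the inexact proximal frameworks of Solodov and Svaiter \cite{SS} and Monteiro and Svaiter \cite{MS}.

{\bf Our contribution.} We prove the theorem of \cite{SMG} by evaluating these minorants at the \emph{midpoint} of each move. The value there equals the optimal value of the subproblem, and it also determines exactly how much closer the move comes to a solution. Descent and progress can therefore be read directly from the four steps of the algorithm, without a lemma about proximal subproblems. The final summation is the classical one, as in \cite{BT,Mairal}. We also show by example that a condition on the initial multiplier, used tacitly in \cite{SMG}, cannot be dropped.

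{\bf Organization of the paper.} Section \ref{sec:alm} describes the method and states the theorem. Section \ref{sec:sics} specializes it to SICS, and Section \ref{sec:compare} compares our proof with the earlier ones. The proofs are in the Appendix.

\section{Alternating Linearization Methods}\label{sec:alm}
Let $f:\br^n\to\br$ be convex and differentiable, let $g:\br^n\to\br\cup\{+\infty\}$ be closed, proper and convex, and let $x^*$ solve
\begin{equation}\label{prob:sum}
\min_x\ F(x)\equiv f(x)+g(x).
\end{equation}
With a step size $\mu>0$, Algorithm \ref{alg:ALM} (Algorithm 2 of \cite{SMG}) minimizes in turn the two models
\begin{align*}
Q(x,y^k)&:=f(x)+g(y^k)-\langle\lambda^k,x-y^k\rangle+\tfrac{1}{2\mu}\|x-y^k\|^2,\\
Q_f(x^{k+1},y)&:=f(x^{k+1})+\langle\nabla f(x^{k+1}),y-x^{k+1}\rangle+\tfrac{1}{2\mu}\|y-x^{k+1}\|^2+g(y).
\end{align*}

\begin{algorithm}[htb]
\caption{ALM with skipping step \cite{SMG}}\label{alg:ALM}
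\begin{algorithmic}
\STATE {\bfseries Input:} $x^0=y^0$ and $\lambda^0$ with $-\lambda^0\in\partial g(y^0)$
\FOR{$k=0,1,\ldots$}
\STATE 1. $x^{k+1}:=\arg\min_x Q(x,y^k)$.
\STATE 2. If $F(x^{k+1})>Q(x^{k+1},y^k)$, skip: reset $x^{k+1}:=y^k$.
\STATE 3. $y^{k+1}:=\arg\min_y Q_f(x^{k+1},y)$.
\STATE 4. $\lambda^{k+1}:=\nabla f(x^{k+1})-(x^{k+1}-y^{k+1})/\mu$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method has the following interpretation. A move from a point $v$ to a point $w$ begins by linearizing one of $f$ and $g$ at $v$. If we afterwards linearize the other at $w$, the two tangents add up to an affine function $\ell\le F$, and the move is the gradient step $w=v-\mu\nabla\ell$. Along this step $\ell$ falls by $\|v-w\|^2/\mu$, which is twice the prox term. So adding the prox term to $\ell(w)$ is the same as going halfway back to $v$, and Step 2 accepts the move precisely when
\[
F(w)\le\ell\Big(\frac{v+w}{2}\Big).
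\]
The move in Step 3 passes the same test automatically, because $f$ is smooth. In the Appendix we turn this observation into a proof of the following theorem.

\begin{theorem}[{\cite[Theorem 2.1]{SMG}}]\label{the:main}
Let $\nabla f$ have Lipschitz constant $L(f)$, and let $\beta/L(f)\le\mu\le1/L(f)$ with $0<\beta\le1$. For $k\ge1$, let $k_n$ count those of the first $k$ iterations of Algorithm \ref{alg:ALM} that do not skip. Then
\begin{equation}\label{eq:main}
F(y^k)-F(x^*)\le\frac{\|x^0-x^*\|^2}{2\mu(k+k_n)}.
\end{equation}
In particular $F(y^k)\to F(x^*)$, and $F(y^k)-F(x^*)\le\epsilon$ once $k\ge L(f)\|x^0-x^*\|^2/(2\beta\epsilon)$.
\end{theorem}

If $g$ also has a Lipschitz gradient, with constant at most $1/\mu$, then no iteration skips and the denominator in \eqref{eq:main} is $4\mu k$.

The listing in \cite{SMG} leaves $\lambda^0$ unspecified, but the proof there uses $-\lambda^k\in\partial g(y^k)$ from $k=0$ on. We have made this explicit because \eqref{eq:main} is false for arbitrary $\lambda^0$. On $\br$, take $f=0$, $\mu=L(f)=1$, $g(x)=\max\{x,-7x\}$, $y^0=-1$ and $\lambda^0=3$, so that $x^*=0$. Step 1 gives $x^1=2$, which is accepted since $F(2)=2\le 5/2=Q(2,y^0)$. Step 3 gives $y^1=1$. Its error is $1$, while the right side of \eqref{eq:main} is $1/4$.

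\section{ALM for SICS}\label{sec:sics}
Problem \eqref{prob:sics} corresponds to $f(X)=-\log\det X+\langle\hat\Sigma,X\rangle$ and $g(X)=\rho\|X\|_1$. Here $\nabla f(X)=\hat\Sigma-X^{-1}$ is not Lipschitz on $S^n_{++}$, so we restrict the domain as in \cite{SMG}. By Lu \cite[Proposition 3.1]{Lu}, the solution satisfies $X^*\succeq\alpha I$ with $\alpha=1/(\|\hat\Sigma\|+n\rho)$. On the set $\mathcal C=\{X:X\succeq\frac\alpha2I\}$, the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ shows that $\nabla f$ has Lipschitz constant $4/\alpha^2$ in the Frobenius norm. The midpoint argument also gives the constrained form of the theorem used in \cite[Section 3]{SMG} (see \cite[Remark 2.7]{GMS}).

\begin{corollary}\label{cor:sics}
Apply Algorithm \ref{alg:ALM} to \eqref{prob:sics} with both minimizations taken over $\mathcal C$. Start from $X^0=Y^0\in\mathcal C$ with the multiplier $-\rho\,\mathrm{sgn}(Y^0)$, and let $0<\mu\le\alpha^2/4$. Then \eqref{eq:main} holds in the Frobenius norm.
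\end{corollary}

We make no claim about the practical variant in \cite{SMG}, which takes larger steps and omits the constraint on $Y$.

\section{Comparison with Earlier Proofs}\label{sec:compare}
The proof in \cite{SMG,GMS} first shows that a move from $v$ to $w$ satisfies the three-point inequality
\begin{equation}\label{eq:three}
2\mu\,(F(u)-F(w))\ge\|w-u\|^2-\|v-u\|^2\qquad\text{for all }u.
\end{equation}
It then instantiates \eqref{eq:three} in four ways, treats skipped and unskipped iterations separately, and proves that two sequences of objective values are monotone.

Mairal's argument \cite[Lemma 2.1 and Proposition 2.3]{Mairal} is shorter. As stated it requires the error of the model to be differentiable, which can fail for $Q$, but it can be adapted as follows.
\begin{enumerate}
\item[(i)] Use the optimality condition of Step 3 to show that $-\lambda^k\in\partial g(y^k)$, and check that each model majorizes $F$ at the accepted point.
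\item[(ii)] Check that both models are $1/\mu$-strongly convex.
\item[(iii)] Prove, or cite, that a strongly convex function, smooth or not, grows quadratically away from its minimizer, with the sharp constant.
\item[(iv)] Deduce \eqref{eq:three}, and specialize it to $u=v$ and $u=x^*$.
\item[(v)] Sum over the moves.
\end{enumerate}
A potential function \cite{BG,TB} reorganizes (v), but it still needs a one-step estimate. Our proof keeps (i) and (v). It replaces (ii)--(iv) by the stationarity of Step 1, one evaluation of an affine function, and the identity $\|a\|^2-\|b\|^2=\langle a-b,a+b\rangle$. This is possible because the multiplier in (i) already supplies the slope of the minorant, so the minimizing property of $y^k$ need not be used a second time.

The saving is in the derivation, and the underlying inequalities are familiar. The midpoint test is equivalent to condition (6) of \cite{GP}, and to the error criterion of \cite{SS} with zero residual and the limiting tolerance $\sigma=1$. Together with $\ell\le F$ it implies \eqref{eq:three}, which is a form of Nesterov's gradient mapping inequality \cite{Nesterov}. We do not claim a sparser certificate in the sense of \cite{Simple}.

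\section{Appendix}
Like the earlier proofs, ours uses two facts from calculus.
\begin{enumerate}
\item[(a)] $f(w)\le f(v)+\langle\nabla f(v),w-v\rangle+\frac{L(f)}2\|w-v\|^2$. To see this, integrate $\nabla f-\nabla f(v)$ along $[v,w]$.
\item[(b)] If $h$ is differentiable and $y$ minimizes $h+g$, then $-\nabla h(y)\in\partial g(y)$. Indeed, minimality and the convexity of $g$ give $0\le[h(y+t(u-y))-h(y)]/t+g(u)-g(y)$ for $0<t\le1$, and we let $t\downarrow0$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{the:main}]
Consider the tangents
\[
f_j(u):=f(x^j)+\langle\nabla f(x^j),u-x^j\rangle,\qquad g_j(u):=g(y^j)-\langle\lambda^j,u-y^j\rangle .
\]
Convexity gives $f_j\le f$. Also $g_j\le g$, by the choice of $\lambda^0$ for $j=0$ and by (b) applied to Step 3 for $j\ge1$.

The algorithm goes from $x^0=y^0$ to $y^k$ in $k+k_n$ consecutive moves, a skip being no move. Each move $v\to w$ has an affine function $\ell\le F$ with the two properties in the following table, whose entries give the reasons.
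\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
$v\to w$ & $\ell$ & $v-w=\mu\nabla\ell$ & $F(w)\le\ell(w)+\frac1{2\mu}\|v-w\|^2$\\\hline
$y^j\to x^{j+1}$ (no skip) & $f_{j+1}+g_j$ & $\nabla_xQ=0$ in Step 1 & the test in Step 2\\
$x^{j+1}\to y^{j+1}$ & $f_{j+1}+g_{j+1}$ & Step 4 & (a) and $\mu\le1/L(f)$\\\hline
\end{tabular}
\end{center}
Let $m=(v+w)/2$. Since $\nabla\ell=(v-w)/\mu$, the function $\ell$ rises by $\frac1{2\mu}\|v-w\|^2$ from $w$ to $m$, and by the same amount from $m$ to $v$. Hence
\[
F(w)\le\ell(m)\le\ell(v)\le F(v).
\]
Thus no move increases $F$, and so $\ell(m)\ge F(w)\ge F(y^k)$ for each of our moves. As $\ell(x^*)\le F(x^*)$, we get
\[
\|v-x^*\|^2-\|w-x^*\|^2=2\langle v-w,m-x^*\rangle=2\mu\big(\ell(m)-\ell(x^*)\big)\ge2\mu\big(F(y^k)-F(x^*)\big).
\]
Over the $k+k_n$ moves the left sides add up to at most $\|x^0-x^*\|^2$, which proves \eqref{eq:main}. The remaining claims follow from $\mu(k+k_n)\ge\beta k/L(f)$.
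\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sics}]
Set $g=+\infty$ outside $\mathcal C$. This accounts for the constraint in Step 3, leaves $X^*$ optimal, and keeps $\rho\,\mathrm{sgn}(Y^0)\in\partial g(Y^0)$. All iterates lie in the convex set $\mathcal C$, on which (a) holds with $L(f)=4/\alpha^2$. Only the first row of the table changes. For that move, let $\ell$ be the affine function with gradient $(v-w)/\mu$ that agrees with $f_{j+1}+g_j$ at $w$. The optimality condition of the constrained Step 1 reads
\[
(f_{j+1}+g_j-\ell)(u)=\big\langle\nabla f(w)-\lambda^j+(w-v)/\mu,\ u-w\big\rangle\ge0\qquad\text{for all }u\in\mathcal C.
\]
Hence $\ell\le F$. Both properties in the table still hold, so the proof above applies.
\end{proof}

\end{document}
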